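# ALMOST EVERY TRANSFORMER IS HARD TO RUN EXACTLY: TIGHT BOUNDS WITH THE WEIGHTS FIXED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saha, Xu, Ye, and Yu prove that a transformer with $L$ layers, $H$ heads, and width $\Theta(N)$ needs $LH\cdot N^{\omega-o(1)}$ gates on $N$ tokens when $\omega>2$. Lin and Myrisiotis carry this bound to machines that branch on exact real numbers. In both results the weights are inputs and the hard instance has a constant prompt. We determine the cost of inference, where the weights are fixed and may be preprocessed for free.

Let $M(a,b,c)$ be the asymptotic rank of $a\times b\times c$ matrix multiplication, so that $M(N,N,N)=N^\omega$. Take $L\ge3$, $N\ge10$, and the standard architecture with head dimension $4\le d\le N$ and width $m=Hd$. For almost every choice of weights, exact evaluation over $\{+,-,\times,/,\exp,\ln\}$ takes
$$\Omega\big(L\cdot(M(N,m,m)+H\cdot M(N,d,N))\big)$$
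steps on almost every real prompt, even with branching and randomness. Fast matrix multiplication attains this exponent. For the full-width heads of Saha et al., with $m=\Theta(N)$, the tight bound is instead $L\cdot M(N,N,HN)$. This is polynomially below their bound when $\omega>2$ and $H$ is a positive power of $N$. The lower bounds rest on a lifting theorem: by Ax's theorem, a circuit for one generic transformer also computes it with arbitrary small biases added to all attention scores.

Assuming $\omega>2$ and the $k$-Clique Hypothesis, we also prove finite-precision bounds on the ordinary Word-RAM at width $\Theta(N)$. They are $L\cdot N^{\omega-\varepsilon}$ for explicit fixed weights with one head and $L\le N$, and $LH\cdot N^{\omega-\varepsilon}$ for polynomial $L,H$ when the weights are inputs.

## 1 INTRODUCTION

A transformer (Vaswani et al., 2017) is trained once and then run on many prompts. The cost that matters for inference is therefore that of the map from prompt to output, after any preparation of the weights.

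The known lower bounds at the matrix-multiplication exponent concern a different map. Saha et al. (2026) treat the weights as inputs and show that extended arithmetic circuits (eACs) need $LH\cdot N^{\omega-o(1)}$ gates at width $\Theta(N)$ when $\omega>2$. Lin & Myrisiotis (2026) make this bound local and transfer it to numerically-branched machines. The hard instance of both papers stores $LH$ matrix-multiplication problems in the weights and uses a constant token matrix. Once the weights are known, nothing remains to be computed.

The distinction changes the answer. We show that their bound fails for fixed weights when there are polynomially many heads, and we find the bound that replaces it. We also determine the exponent of exact inference for the standard architecture, at every width, provided the head dimension lies between $4$ and the sequence length.

### 1.1 Our Results

**The Model.** An eAC is a straight-line program over $\{+,-,\times,/,\exp,\ln\}$ with real constants. A numerically-branched algorithm may also compare real values, read their bits, and branch on the outcomes. The only input is the token matrix $X\in\mathbb R^{N\times m}$. The program and its constants may depend on the weights in any way. Our transformers may have a causal mask, RMS normalization, and ReLU or gated perceptrons (Definition 2.2).

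**The Theorem.**

**Theorem 1.1** (Lifting from fixed weights, informal; Theorem 3.4). *Add a free bias to every attention score of a transformer with analytic, eAC-computable activations. Suppose that, for a non-null set of weights, the transformer without biases has an eAC of size $s$. Differentiate any linear readout twice in the biases and once in the biases or the weights. At every point, the resulting tensor has border rank $O(s)$.*

The circuit has only $Nm$ inputs, but the conclusion involves $\Theta(LHN^2)$ new variables. This lets the lower bound grow with the depth and the number of heads while the input size stays fixed.

**Consequences.** Assume $L\ge3$ and $N\ge10$.

**Corollary 1.2** (Standard heads, informal; Corollary 4.2). *Let $m=Hd$ and $4\le d\le N$. For almost all weights, every exact algorithm takes time*
$$\Omega\big(L\cdot(M(N,m,m)+H\cdot M(N,d,N))\big)$$
*on almost every prompt. The bound is tight in the exponent.*

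Thus evaluating the layers in order, with the attention products of each head done separately, is optimal in the exponent. No complexity hypothesis is needed, and no assumption on $\omega$.

**Corollary 1.3** (Full-width heads, informal; Corollary 4.3). *Let $d=m=\Theta(N)$. For almost all weights, exact inference costs $L\cdot M(N,N,HN)^{1+o(1)}$. If $\omega>2$ and $H=N^\eta$ for a constant $\eta>0$, this is $LH\cdot N^{\omega-\Omega(1)}$.*

So in the architecture of Saha et al., the direct-sum property holds across layers and fails across heads. The remainder of their bound is the one-time cost of multiplying weight matrices together.

Our last result concerns ordinary machines. Its second part gives a conditional answer to the Word-RAM question of Saha et al. (2026, Section 6), with no real-number cells.

**Theorem 1.4** (Finite precision, informal; Theorem 5.1). *Assume $\omega>2$ and the $k$-Clique Hypothesis, and fix $\varepsilon>0$. Consider randomized Word-RAM evaluation at width $\Theta(N)$, with $O(\log N)$-bit entries and additive error $1$. For one head and $L=N^\lambda\le N$, there are explicit fixed weights for which time $O(L\cdot N^{\omega-\varepsilon})$ is impossible. If the weights are inputs and $L,H$ are polynomial in $N$, time $O(LH\cdot N^{\omega-\varepsilon})$ is impossible for full-width heads.*

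### 1.2 Our Techniques

Saha et al. add auxiliary variables to the attention scores and differentiate with respect to them. Their variables are stored in the weights, where we cannot put them. We obtain them from transcendence.

By a theorem of Ax (1971), the algebraic relations among the exponentials in a circuit arise from rational linear relations among their arguments. If we shift the arguments in a way that respects those linear relations, every identity between wires survives. For almost all weights, the attention scores take part in no linear relation within the transformer, so they can be shifted independently. Any circuit for the transformer then follows these shifts, with one extra addition or subtraction per $\exp$ or $\ln$ gate.

Free preprocessing is handled by o-minimality. If small circuits exist for a non-null set of weights, then on an open set of weights one circuit works, with constants that are differentiable functions of the weights. We differentiate only once in the weights, so the preprocessing contributes only a linear map.

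This yields a border-rank bound on an open set. Border rank is defined by polynomial equations, so the bound extends to every point. We apply it at a degenerate transformer whose third derivative is visibly a direct sum of matrix multiplications.

### 1.3 Other Related Work

Alman & Song (2023) prove conditional hardness for approximate attention. Gupta et al. (2026) match rectangular matrix multiplication for one head under a high-dimensional Orthogonal Vectors hypothesis. For small widths, Saha et al. (2026) prove $LH\cdot N^{2-o(1)}$ under SETH, again with part of the instance in the weights. Li & Wu (2025) study identity testing for circuits with exponentiation gates.

Several of our tools are classical. The description of relations among elementary functions is due to Ax (1971) and Risch (1979). Reading tensor rank from the derivatives of a circuit goes back to Strassen (1973) and Baur & Strassen (1983). Bürgisser et al. (1991) use derivations to reduce matrix multiplication to problems of linear algebra, and Chen (2026) uses mixed derivatives and border rank for matrix product verification. Lower bounds for generic coefficients with free preconditioning are treated by Bürgisser et al. (1997).

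Our upper bound merges the query and key matrices in advance, a device used in practice (DeepSeek-AI, 2024). Saha et al. already note that rectangular multiplication speeds up sums of products. Section 5 combines their sink-token denormalization with the clique reduction of Nešetřil & Poljak (1985). It applies a rank decomposition blockwise, as Björklund & Kaski (2016) do. None of our arguments uses a numerical bound on $\omega$, such as the recently announced $\omega\le9/4$ (OpenAI, 2026).

### 1.4 Discussion

The unconditional bounds concern exact evaluation on real prompts. They must exclude some weights, since the zero weights give the identity map. The proof shows that the exceptions form a null set, but it does not certify any particular trained model. Theorem 5.1 covers explicit weights and approximation, at the price of a hypothesis and a narrower range of shapes.

### 1.5 Open Problems

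Weights shared by all layers form a null set, so looped transformers need a separate argument. For full-width heads, our upper and lower bounds need not meet when $m$ and $N$ have different orders. We also do not know whether $L\cdot M(N,N,HN)$ is necessary at finite precision for fixed weights and many heads.

### 1.6 Paper Organization

Section 2 gives the definitions, and Section 3 proves the lifting theorem. Section 4 derives the two tight bounds. Section 5 treats finite precision. Appendix A states the results we import.

## 2 PRELIMINARIES

"Null" and "almost every" refer to Lebesgue measure. We repeatedly use that a nonzero real-analytic function on a connected open set has a null zero set.

**Definition 2.1** (Circuits and machines). An *eAC* is a sequence of gates from $\{+,-,\times,/,\exp,\ln\}$ whose operands are inputs, real constants, or earlier gates. All three kinds of value are called *wires*, and some wires are designated as outputs. The *size* is the number of gates. The circuit is *evaluable* where all denominators are nonzero and all arguments of $\ln$ are positive.

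Our machines are the numerically-branched algorithms with bit-reading of Lin & Myrisiotis (2026, Definitions 3.1 and 3.2), additionally allowed random bits. We use one property of them. For a fixed input shape, a halting run is determined by a finite string of query outcomes and random bits, and its numerical operations form an eAC whose size is at most its running time.

**Definition 2.2** (Transformer). A layer maps $X\in\mathbb R^{N\times m}$ to $Y+\Psi(\nu(Y))$, where
$$Y=X+\sum_{h=1}^H P_h\,\nu(X)V_hO_h^\top,\qquad P_h=\operatorname{softmax}\big(\nu(X)Q_hK_h^\top\nu(X)^\top\big),$$
and $Q_h,K_h,V_h,O_h\in\mathbb R^{m\times d}$. The architecture fixes three choices.

- The softmax in row $i$ ranges over all columns, or over the columns $j\le i$ (causal mask).
- The row-wise map $\nu$ is the identity, or $x\mapsto x/\sqrt{\varepsilon_0+\|x\|^2/m}$ with $\varepsilon_0>0$.
- The perceptron $\Psi(Z)$ is $0$, or $\sigma(ZW_1)W_2$, or $(\sigma(ZW_1)\odot ZW_3)W_2$, with hidden width $O(m)$. The activation $\sigma$ is ReLU or is given by a fixed eAC evaluable on $\mathbb R$, such as the sigmoid or SiLU.

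The transformer $T_W$ composes $L$ layers with separate weights, and $W$ lists all of them. Its heads are *standard* if $m=Hd$ and *full-width* if $d=m$.

Full-width heads with no mask, $\nu=\mathrm{id}$, and $\Psi=0$ give the architecture of Saha et al.

A *pattern* for a ReLU transformer replaces each rectifier, at each token, by multiplication with $0$ or $1$. We call a transformer *smooth* if it has no rectifiers or if a pattern has been fixed. A smooth transformer has a natural eAC, with one $\exp$ gate for each unmasked score. We call these the *score gates*. Every wire of this circuit is analytic in $(W,X)$ on the whole space.

Let $c$ list one real *bias* for each score gate. We write $T(W,X,c)$ for the output when each bias is added to its score. This map is also analytic everywhere, and $T(W,X,0)=T_W(X)$.

The tensor $\langle a,b,c\rangle$ is the trilinear form $\operatorname{tr}(ABC)$ on matrices of sizes $a\times b$, $b\times c$, and $c\times a$. Border rank is taken over $\mathbb C$. The tensors of border rank at most $r$ form a Zariski-closed set, and restricting the three arguments by linear maps does not increase border rank. Define
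$$M(a,b,c)=\lim_{j\to\infty}\operatorname{rank}\big(\langle a^j,b^j,c^j\rangle\big)^{1/j}.$$
In the usual notation, $M(N^\alpha,N^\beta,N^\gamma)=N^{\omega(\alpha,\beta,\gamma)}$. The function $M$ is symmetric and monotone, it is at least $\max(ab,bc,ca)$, and $M(ka,b,c)\le kM(a,b,c)$ for integers $k\ge1$.

## 3 THE LIFTING THEOREM

### 3.1 Perturbed Circuits

**Definition 3.1** (Logarithmic space and perturbation). Let an eAC be evaluable on a ball $U$. To each $\exp$ or $\ln$ gate $t$ attach the two wires $f_t$ and $g_t=\exp(f_t)$ that are its operand and its output, in the appropriate order. The *logarithmic space* $\mathcal L$ is the $\mathbb Q$-span of the functions $f_t$, modulo real constants.

To *perturb* gate $t$ by $\lambda_t$ is to replace $\exp(v)$ by $\exp(v+\lambda_t)$, or $\ln v$ by $\ln v-\lambda_t$. We mark the wires of the perturbed circuit with a tilde. In both cases,
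$$\tilde g_t=\exp(\tilde f_t+\lambda_t).\tag{1}$$

**Lemma 3.2** (Identities survive perturbation). *Let $\lambda$ be a $\mathbb Q$-linear map from $\mathcal L$ to the linear forms in new variables $c$. Perturb each $\exp$ or $\ln$ gate $t$ by $\lambda_t=\lambda(f_t)$. If two wires agree on $U$, then for every $x_0\in U$ their perturbations agree near $(x,c)=(x_0,0)$.*

*Proof.* The perturbed circuit is evaluable near $(x_0,0)$ by continuity. Let $\mathcal F$ be the fraction field of the real-analytic germs at that point. Let $R_t$ be the $\mathbb R$-algebra generated by the inputs and the first $t$ unperturbed gates, and let $F_t$ be its fraction field. Let $\mathcal L_t$ be the logarithmic space of those gates. All these fields are formally real, so their only roots of unity are $\pm1$.

We prove two statements by induction on $t$.

1. The transcendence degree of $F_t$ over $\mathbb R(x)$ is at most $\dim\mathcal L_t$.
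2. There is an $\mathbb R$-embedding $\varphi:F_t\to\mathcal F$ sending each wire to its perturbation.

The second statement proves the lemma. Both hold for $t=0$. For $a\in R_{t-1}$, note that $\varphi(a)$ is an analytic germ, and setting $c=0$ in it returns $a$.

*Case 1: gate $t$ is arithmetic.* The field is unchanged, and $\varphi$ respects the operation.

*Case 2: $f_t\notin\mathcal L_{t-1}$.* By Theorem A.1, the transcendence degree of $F_t$ is at least $\dim\mathcal L_{t-1}+1$. So the output $w$ of the gate is transcendental over $F_{t-1}$, and both sides of statement 1 grow by one. Its perturbation $\tilde w$ is transcendental over $\varphi(F_{t-1})$. Otherwise, clearing denominators in a relation and setting $c=0$ would give a nontrivial relation for $w$. Hence $\varphi$ extends by $w\mapsto\tilde w$.

*Case 3: $f_t\in\mathcal L_{t-1}$.* There are integers $k\ge1$ and $k_j$, and a real $\gamma$, such that
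$$kf_t=\gamma+\sum_{j<t}k_jf_j,\qquad g_t^k=e^\gamma\prod_{j<t}g_j^{k_j}.\tag{2}$$
So $F_t$ is algebraic over $F_{t-1}$, which gives statement 1. Linearity gives $k\lambda_t=\sum_jk_j\lambda_j$. By (1), the perturbed versions of the two equations in (2) are therefore equivalent. One of the two involves only wires that precede gate $t$: the first for an $\exp$ gate, and the second for a $\ln$ gate. Applying $\varphi$ to that equation shows that both perturbed versions hold.

For a $\ln$ gate, the first equation now gives $f_t\in F_{t-1}$ and $\varphi(f_t)=\tilde f_t$.

For an $\exp$ gate, let $r$ be the degree of $g_t$ over $F_{t-1}$. Its conjugates are multiples of $g_t$ by roots of unity. So its norm is $\zeta g_t^r$ for a root of unity $\zeta\in F_t$, and $\zeta=\pm1$. Thus $g_t^r=a/b$ with $a,b\in R_{t-1}$, and $Z^r-a/b$ is the minimal polynomial of $g_t$. Now
$$\varphi(a/b)^k=\varphi(g_t^k)^r=\tilde g_t^{\,kr},$$
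so $\varphi(a)=\pm\tilde g_t^{\,r}\varphi(b)$. Setting $c=0$ shows that the sign is positive. Hence $\varphi$ extends by $g_t\mapsto\tilde g_t$. □

The next lemma shows that the scores of almost every transformer can be shifted independently.

**Lemma 3.3** (Generic scores are free). *Consider the natural eAC of a smooth transformer with $m\ge2$. For almost every $W$, the following holds. If $\sum_tq_tf_t$ is constant in $X$, with all $q_t$ rational, then $q_t=0$ at every score gate.*

*Proof.* There are countably many vectors $q$. Fix one that is nonzero at a score gate of some head, and put $u(W,X)=\sum_tq_tf_t$.

Let $W^0=0$. Let $W^1$ be zero except in that head, where $QK^\top$ has a single entry $1$ in position $(1,2)$. Under both weight settings, the attention outputs and the perceptron outputs vanish. So the functions $f_t$ coincide except at the scores of the chosen head, and
$$u(W^1,X)-u(W^0,X)=\sum_{i,j}q_{ij}\,\nu(X)_{i1}\,\nu(X)_{j2}.$$
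The monomials on the right are distinct, and $\nu$ is a local diffeomorphism at $0$. The difference is therefore nonconstant.

It follows that some partial derivative of $u$ in $X$, at some fixed $X^0$, is a nonzero analytic function of $W$. Its zero set is null and contains every $W$ for which $u(W,\cdot)$ is constant. □

### 3.2 The Theorem

For $\Lambda\in\mathbb R^{N\times m}$, define the readout $f(W,X,c)=\langle\Lambda,T(W,X,c)\rangle$. At a point $z=(W,X,c)$, define the trilinear form
$$\tau_{\Lambda,z}\big((\dot W,u),v,w\big)=\mathrm D^3f(z)\big[(\dot W,0,u),(0,0,v),(0,0,w)\big].$$
Only the first argument may move the weights.

**Theorem 3.4** (Lifting from fixed weights, restatement of Theorem 1.1). *Fix a smooth transformer architecture with $m\ge2$, and let $s\ge1$. Consider the weights $W$ for which some eAC of size at most $s$ agrees with $T_W$ on a set of positive measure. If these weights do not form a null set, then $\tau_{\Lambda,z}$ has border rank $O(s)$ for every $\Lambda$ and every $z$. The implied constant is absolute.*

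*Proof.* **Step 1. Introducing the biases.** Take such a $W$ outside the null set of Lemma 3.3, and let $\mathcal C$ be its circuit. The evaluability domain of $\mathcal C$ is open and has countably many components. By analyticity, $\mathcal C$ agrees with $T_W$ on one of them, and hence on a ball.

Let $\mathcal E$ be the natural eAC of $T_W$, and regard $\mathcal E$ and $\mathcal C$ as one circuit on that ball. Put $\lambda(f_t)=c_t$ at the score gates of $\mathcal E$, and $\lambda(f_t)=0$ at its other $\exp$ and $\ln$ gates. By Lemma 3.3, this defines a $\mathbb Q$-linear map on the logarithmic space of $\mathcal E$. Extend it by zero on a complement in the joint logarithmic space.

The perturbed $\mathcal E$ computes $T(W,X,c)$. The perturbations of $\mathcal C$ form a vector $\Gamma c$, where $\Gamma$ is a rational matrix. Let $\kappa$ list the real constants of $\mathcal C$. By Lemma 3.2, there is an open box $B$ with rational corners on which the perturbed circuit is evaluable and
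$$\mathcal C(\kappa,X,\Gamma c)=T(W,X,c)\qquad\text{for all }(X,c)\in B.\tag{3}$$

**Step 2. Making the constants differentiable.** There are countably many choices for the wiring of $\mathcal C$, the matrix $\Gamma$, and the box $B$. So one choice serves a non-null set of weights. Fix it.

The set of pairs $(W,\kappa)$ satisfying evaluability and (3) is first-order definable in $(\mathbb R,+,\times,<,\exp)$. Its projection to the weights is not null. By Theorem A.2, there are a nonempty open set $\Omega$ of weights and a $C^1$ map $W\mapsto\kappa(W)$ such that (3) holds for all $W\in\Omega$.

**Step 3. Bounding the rank.** Fix $\Lambda$, and treat the constants $\kappa$ and the perturbations $\lambda$ as inputs. Outputs designated at an input or a constant do not depend on $c$, so we omit them from the readout. What remains is a linear combination $F(\kappa,X,\lambda)$ of at most $s$ gates, and it has an eAC of size $O(s)$.

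By Theorem A.3, the map $G=\nabla_\lambda F$ has an eAC of size $O(s)$ that is evaluable wherever $F$ is. On $\Omega\times B$,
$$\nabla_cf(W,X,c)=\Gamma^\top G(\kappa(W),X,\Gamma c).$$
Differentiate first along $v$ and then along $(\dot W,u)$. This gives
$$\tau_{\Lambda,z}\big((\dot W,u),v,w\big)=\Big\langle\Gamma w,\ \mathrm D^2G\big[(\kappa'(W)\dot W,0,\Gamma u),(0,0,\Gamma v)\big]\Big\rangle.\tag{4}$$

At a fixed point, the second derivative of a gate is a linear combination of the second derivatives of its operands, plus one new bilinear form. The new form is the Hessian of the operation applied to the first derivatives of its operands. It has rank at most two, because a gate has at most two operands. So all coordinates of $\mathrm D^2G$ lie in the span of $O(s)$ products of two linear forms. By (4), $\tau_{\Lambda,z}$ has rank $O(s)$ for every $z\in\Omega\times B$.

**Step 4. Passing to every point.** Take any polynomial that vanishes on all tensors obeying this border-rank bound. Its value at $\tau_{\Lambda,z}$ is analytic in $z$ on the whole space and vanishes on $\Omega\times B$. It therefore vanishes for every $z$. □

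## 4 FROM PERTURBED CIRCUITS TO TRANSFORMER INFERENCE

We now choose points at which $\tau_{\Lambda,z}$ can be read off. Restrictions, scalar multiples, and limits preserve an upper bound on border rank, and we use all three.

### 4.1 A Linear Network

Set all query, key, and perceptron weights to zero. Then each attention matrix $P$ is the softmax of its own biases.

If normalization is present, replace $X$ by $\delta X$ and each $V$ by $\sqrt{\varepsilon_0}\,V$, and divide the output by $\delta$. This replaces $\nu$ by
$$x\mapsto x\big/\sqrt{1+\delta^2\|x\|^2/(\varepsilon_0m)}.$$
That map is analytic in $(x,\delta)$ and is the identity at $\delta=0$. So all derivatives converge as $\delta\to0$. The bound of Theorem 3.4 therefore applies to the *linear network*
$$X\longmapsto X+\sum_hP_hXD_h,\qquad D_h=V_hO_h^\top,\tag{5}$$
with derivatives taken in the biases and the matrices $O_h$.

### 4.2 Recovering the Products of All Layers

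**Lemma 4.1.** *Assume the hypothesis of Theorem 3.4, with $L\ge3$ and $N\ge10$.*

*(a) For standard heads with $4\le d\le N$, we have $s=\Omega(LH\cdot M(N,d,N))$ and $s=\Omega(L\cdot M(N,m,m))$.*

*(b) For full-width heads with $m\ge4$, we have $s=\Omega(L\cdot M(H\mu,N,\mu))$, where $\mu=\min(m,N)$.*

*Proof.* Put $n=\lfloor N/5\rfloor$. Put $p=\lfloor d/4\rfloor$ in (a), and $p=\min(\lfloor m/4\rfloor,n)$ in (b). After token $1$, choose consecutive groups of tokens $I_0,I_1,I_2,I_3$ of sizes $p,n,n,p$. They fit because $N\ge10$.

Let $A$ be a matrix indexed by $I_a\times I_{a-1}$. Write $\widehat A$ for the $N\times N$ matrix that equals $A$ on this block, has its first column chosen so that every row sums to zero, and vanishes elsewhere. It is lower triangular. The differential of softmax is onto the vectors with sum zero on the unmasked positions. So, with or without the mask, $\widehat A$ is the derivative of an attention matrix along a bias direction that depends linearly on $A$. If $Z$ has zero first row, then $\widehat AZ$ equals $AZ_{I_{a-1}}$ on the rows $I_a$ and is zero elsewhere.

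Group the layers into $R=\lfloor L/3\rfloor$ rounds of three, and give leftover layers $D_h=0$. Write $P^a_{rh}$ and $D^a_{rh}$ for head $h$ of the $a$th layer in round $r$. We will choose disjoint sets of columns $J_0,\dots,J_3$, with $D^a_{rh}$ supported on $J_{a-1}\times J_a$. If $X$ is supported on the columns $J_0$ and $\Lambda$ on the columns $J_3$, then (5) gives
$$f=\sum_{r_1\le r_2\le r_3}\ \sum_{h_1,h_2,h_3}\Big\langle\Lambda,\ P^3_{r_3h_3}P^2_{r_2h_2}P^1_{r_1h_1}\,X\,D^1_{r_1h_1}D^2_{r_2h_2}D^3_{r_3h_3}\Big\rangle.\tag{6}$$
This is linear in each of the families $P^1$, $P^2$, $P^3$, and $D^2$ separately. Our three directions will always move three different families. The mixed derivative is then obtained by replacing those families with their first derivatives.

**Part (a): the base point.** Give each head its own $d$ columns, and let $V_h$ select them. As $O_h$ varies, $D_h$ ranges linearly over all matrices supported on the corresponding $d$ rows. Among the columns of each head, choose four groups of size $p$, numbered $0$ to $3$. Let $J_a$ be the union of the $a$th groups. Let $D^a_{rh}$ copy group $a-1$ of head $h$ to its group $a$.

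Let $X$ equal $(\mathrm{Id}_p\ \cdots\ \mathrm{Id}_p)$ on $I_0\times J_0$, and let $\Lambda$ equal the same matrix on $I_3\times J_3$. Both vanish elsewhere.

Take arbitrary $A_{rh}\in\mathbb R^{n\times p}$ and $C_{rh}\in\mathbb R^{p\times n}$, and put $A_{0h}=0$ and $C_{R+1,h}=0$. Two of our directions are
$$\dot P^1_{rh}=\widehat A_{rh}-\widehat A_{r-1,h},\qquad \dot P^3_{rh}=\widehat C_{rh}-\widehat C_{r+1,h}.$$
In (6), the sums over $r_1$ and $r_3$ telescope to $\widehat A_{r_2h_1}$ and $\widehat C_{r_2h_3}$.

**Part (a): the attention products.** As the remaining direction, take $\dot P^2_{rh}=\widehat B_{rh}$ with arbitrary $B_{rh}\in\mathbb R^{n\times n}$. Only terms with $h_1=h_2=h_3$ survive. The mixed derivative is
$$\sum_{r,h}\operatorname{tr}(C_{rh}B_{rh}A_{rh}),$$
a direct sum of $RH$ copies of $\langle p,n,n\rangle$.

**Part (a): the projections.** Instead, let every $P^2_{rh}$ tend to the following $0/1$ matrix. The $i$th token of $I_2$ attends to the $i$th token of $I_1$, and every other token attends to token $1$. This matrix respects the mask and is a limit of attention matrices.

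As the remaining direction, move the matrices $O_h$ so that $\sum_h\dot D^2_{rh}$ is an arbitrary matrix $G_r$ on $J_1\times J_2$. Place the $A_{rh}$ side by side to form $A_r\in\mathbb R^{n\times Hp}$. Stack the $C_{rh}$ to form $C_r\in\mathbb R^{Hp\times n}$. The mixed derivative tends to
$$\sum_r\operatorname{tr}(C_rA_rG_r),$$
a direct sum of $R$ copies of $\langle Hp,n,Hp\rangle$.

**Part (b).** Take $V_h=\mathrm{Id}_m$, so that $D_h=O_h^\top$ is arbitrary, and let $|J_a|=p$. In the first layer of each round, head $1$ copies $J_0$ to $J_1$ and the other heads have $D_h=0$. All third layers have $D_h=0$.

Let $X$ be $\mathrm{Id}_p$ on $I_0\times J_0$. This time, let $\Lambda$ be $\mathrm{Id}_p$ on the first $p$ rows of $I_2$ and the columns $J_2$. Then
$$f=\sum_{r_1\le r_2}\sum_h\big\langle\Lambda,\ P^2_{r_2h}P^1_{r_11}XD^1_{r_11}D^2_{r_2h}\big\rangle.$$
Use the three directions
$$\dot D^2_{rh}=G_{rh},\qquad \dot P^1_{r1}=\widehat A_r-\widehat A_{r-1},\qquad \dot P^2_{rh}=\widehat B_{rh}.$$
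Here $G_{rh}\in\mathbb R^{p\times p}$, $A_r\in\mathbb R^{n\times p}$ with $A_0=0$, and $B_{rh}\in\mathbb R^{p\times n}$ occupies the first $p$ rows of $I_2$. Stack the $B_{rh}$ to form $B_r$, and place the $G_{rh}$ side by side to form $G_r$. The mixed derivative is
$$\sum_{r,h}\operatorname{tr}(B_{rh}A_rG_{rh})=\sum_r\operatorname{tr}(B_rA_rG_r),$$
a direct sum of $R$ copies of $\langle Hp,n,p\rangle$.

**Closing.** In each construction, at most one direction moves the weights. So Theorem 3.4 gives all three direct sums border rank $O(s)$. Theorem A.4(a) bounds their border ranks below by $RH\cdot M(p,n,n)$, $R\cdot M(Hp,n,Hp)$, and $R\cdot M(Hp,n,p)$. Finally, $R=\Omega(L)$ and $n=\Omega(N)$, while $p=\Omega(d)$ in (a) and $p=\Omega(\mu)$ in (b). Constant factors in its arguments change $M$ by a constant factor. □

### 4.3 The Tight Bounds

We say that $T_W$ *requires time $s$* if, for every machine of Definition 2.1, the following set is null: the prompts $X$ on which some run outputs $T_W(X)$ in fewer than $s$ steps. The machine may depend on $W$.

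**Corollary 4.2** (restatement of Corollary 1.2). *Take any architecture of Definition 2.2 with standard heads, $L\ge3$, $N\ge10$, and $4\le d\le N$. Put*
$$S=M(N,m,m)+H\cdot M(N,d,N).$$
*For almost every $W$, the map $T_W$ requires time $\Omega(LS)$, with an absolute constant. For every $W$ and $\varepsilon>0$, it can be computed in time $O_\varepsilon(LS^{1+\varepsilon})$.*

*Proof.* Suppose first that the transformer is smooth. By Lemma 4.1(a), there is $s=\Omega(LS)$ such that, for almost every $W$, each eAC of size less than $s$ agrees with $T_W$ only on a null set.

A ReLU transformer agrees at every prompt with one of finitely many smooth transformers, one per pattern. Discarding the exceptional weights of all patterns gives the same conclusion for it.

A machine has countably many halting runs, each of which is an eAC. So the prompts answered correctly in fewer than $s$ steps lie in a countable union of null sets.

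For the upper bound, the projections of all heads and the perceptron take $O(1)$ products of shape $N\times m\times m$ per layer. Each head takes one product of shape $N\times d\times N$ and one of shape $N\times N\times d$. The remaining work is $O(HN^2+Nm)=O(S)$. Apply Theorem A.4(b). □

**Corollary 4.3** (restatement of Corollary 1.3). *Take any architecture of Definition 2.2 with full-width heads, $L\ge3$, $N\ge10$, and $4\le m=\Theta(N)$. Put $S=M(N,N,HN)$. For almost every $W$, the map $T_W$ requires time $\Omega(LS)$. For every $W$ and $\varepsilon>0$, it can be computed in time $O_\varepsilon(LS^{1+\varepsilon})$.*

*If $\omega>2$ and $H=\lceil N^\eta\rceil$ for a constant $\eta>0$, then every $T_W$ can be computed in time $O(LH\cdot N^{\omega-\gamma})$ for some $\gamma>0$ depending only on $\eta$.*

*Proof.* The lower bound follows from Lemma 4.1(b), as in the previous proof.

For the upper bound, precompute $A_h=Q_hK_h^\top$ and $D_h=V_hO_h^\top$. With $Z=\nu(X)$, the attention part of a layer takes four products.

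1. Multiply $Z$ by $(A_1\ \cdots\ A_H)$.
2. Stack the blocks $ZA_h$ and multiply by $Z^\top$. This gives all scores, and $O(HN^2)$ further operations give all $P_h$.
3. Stack the $P_h$ and multiply by $Z$.
4. Multiply $(P_1Z\ \cdots\ P_HZ)$ by the stack of the $D_h$.

Each product has one dimension $O(HN)$ and two dimensions $O(N)$. The perceptron costs no more.

For the last claim, put $g(k)=\omega(1,1,k)-k-1$. By Theorem A.4(c), $g$ is convex and tends to $0$. Since $g(1)=\omega-2>0$, we have $g(1+\eta)<g(1)$. That is, $\omega(1,1,1+\eta)<\omega+\eta$. □

## 5 FINITE PRECISION

In this section, algorithms run on the ordinary Word-RAM with logarithmic word size and succeed with probability at least $2/3$. We use the *$k$-Clique Hypothesis* (see Abboud et al., 2018): for every $k$ divisible by $3$ and every $\varepsilon>0$, no such algorithm detects $k$-cliques in $n$-vertex graphs in time $O(n^{\omega k/3-\varepsilon})$.

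The transformers have full-width heads, $m=\Theta(N)$, no mask, $\nu=\mathrm{id}$, and $\Psi=0$. Their entries are rationals with $O(\log N)$ bits. To *evaluate* one is to output every entry with additive error at most $1$.

**Theorem 5.1** (restatement of Theorem 1.4). *Assume $\omega>2$ and the $k$-Clique Hypothesis, and fix $\varepsilon>0$. The constants in the entry lengths may depend on $\varepsilon$, $\lambda$, and $\eta$.*

*(a) Let $0<\lambda\le1$, $L=\lceil N^\lambda\rceil$, and $H=1$. There is an explicit family of weights, one for each $N$, that no algorithm evaluates in time $O(L\cdot N^{\omega-\varepsilon})$. The only input is a token matrix over $\{0,\pm1\}$.*

*(b) Let $L=\lceil N^\lambda\rceil$ and $H=\lceil N^\eta\rceil$, with $\lambda,\eta\ge0$ not both zero. When the weights are inputs, no algorithm evaluates the transformer in time $O(LH\cdot N^{\omega-\varepsilon})$.*

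*Proof.* We may assume $\omega-\varepsilon>2$.

**Step 1. Two heads multiply.** Use $N-1$ ordinary tokens and one sink. The stream contains a column of ones, a column flagging the sink, and an identity block on the ordinary rows. Let $\chi$ be a $0/1$ matrix and $Z$ a matrix with entries bounded by $N^{O(1)}$.

Consider two heads whose scores between ordinary tokens $a,b$ are
$$\pm\theta Z_{ab}-\mu(1-\chi_{ab}).$$
Every token gives the sink score $\mu$, and the sink gives ordinary tokens score $0$. The values are $\pm\lfloor e^\mu/(2\theta)\rfloor Y$, where $Y$ vanishes at the sink. The heads write to columns that they do not read, so they may lie in one layer or in two.

Their outputs cancel exactly at the sink. If $\theta|Z_{ab}|\le1$ for all $a,b$, their attention matrices satisfy
$$e^\mu P^\pm_{ab}=\chi_{ab}e^{\pm\theta Z_{ab}}+O(Ne^{-\mu}).$$
So together they add $\tilde ZY$ to the ordinary rows, where
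$$\tilde Z_{ab}=\chi_{ab}Z_{ab}+O\big(\theta^2|Z_{ab}|^3+Ne^{-\mu}/\theta\big).$$
Take $1/\theta$ to be a large power of $N$, and then $\mu$ a large multiple of $\lceil\log N\rceil$. The error falls below any prescribed inverse polynomial, and the parameters have $O(\log N)$ bits.

**Step 2. Splitting a trace.** Fix a small $\delta>0$. The exponent $\omega$ is the same over $\mathbb Q$ (Schönhage, 1981), so some $\langle t_0,t_0,t_0\rangle$ has a rational decomposition with at most $t_0^{\omega+\delta}$ terms. Clear denominators and take tensor powers. For each power $t$ of $t_0$, this gives linear forms $\alpha_r,\beta_r,\gamma_r$ on $t\times t$ matrices, for $r\le R\le t^{\omega+\delta}$, and an integer $\Delta\ge1$. Their coefficients are integers of size $t^{O(1)}$, and
$$\Delta\operatorname{tr}(U^3)=\sum_{r\le R}\operatorname{tr}\big(\alpha_r(U)\,\beta_r(U)\,\gamma_r(U)\big)\tag{7}$$
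for every matrix $U$ divided into $t\times t$ square blocks. The forms are applied to the blocks.

**Step 3. Part (a).** Choose $\delta$ and positive integers $p,q$ with
$$\frac{\lambda-\varepsilon}{\omega}<\frac qp<\frac{\lambda}{\omega+\delta}.$$
Given an $n$-vertex graph, put $N=n^p+1$, and let $t$ be the least power of $t_0$ with $t\ge n^q$. For large $n$, we have $10R\le L$ and $t^2\le N$.

For two tuples of vertices, let $\chi(\cdot,\cdot)$ indicate that together they list distinct, pairwise adjacent vertices. For $p$-tuples $a,b$ and $q$-tuples $u,v$, put
$$X_1[a,(u,v)]=\chi(a,u)\chi(a,v)\chi(u,v),\qquad X_2[b,(u,v)]=\chi(b,u),$$
$$U[(u,a),(v,b)]=\chi(a,b)\,X_1[a,(u,v)]\,X_2[b,(u,v)].$$
Pad the range of $u$ and $v$ to size $t$ with zeros. Each term of $\operatorname{tr}(U^3)$ involves six tuples and checks all fifteen pairs of them. So this trace counts ordered $3(p+q)$-cliques. Moreover,
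$$\alpha_r(U)=\chi\odot\big(X_1\operatorname{diag}(\alpha_r)X_2^\top\big),$$
where $\chi$ is the matrix on $p$-tuples. The same holds for $\beta_r$ and $\gamma_r$.

Put $X_1$, $X_2$, and the matrix $(\chi_{ab}-1)$ in the prompt, together with zero blocks $Y_1,Y_2,Y_3$. By Step 1, two layers can multiply by an approximation $\tilde A_r$, $\tilde B_r$, or $\tilde C_r$ of $\alpha_r(U)$, $\beta_r(U)$, or $\gamma_r(U)$. The weights of these layers do not depend on the graph. For each $r$, use ten layers to perform
$$Y_1\mathrel{+}=\tilde C_r,\quad Y_2\mathrel{+}=\tilde B_rY_1,\quad Y_3\mathrel{+}=8N\tilde A_rY_2,\quad Y_2\mathrel{-}=\tilde B_rY_1,\quad Y_1\mathrel{-}=\tilde C_r.$$
The scores read only columns that are never written, so $Y_1$ and $Y_2$ return exactly to zero. Unused layers get zero weights, as do the lengths $N$ not of the form $n^p+1$.

With the error of Step 1 small enough, $\operatorname{tr}(Y_3)/(8N)$ is within $1/8$ of the integer (7). The evaluation error adds at most $1/8$. The prompt takes time $O(N^2)$ to write. An evaluation algorithm as in (a) would therefore detect $3(p+q)$-cliques in time $O(n^{p(\lambda+\omega-\varepsilon)})$. This exponent is less than $\omega(p+q)$, contradicting the hypothesis.

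**Step 4. Part (b).** For each large $N$, let $t$ be the largest power of $t_0$ with $2t^{\omega+\delta}\le LH$. Given an $n$-vertex graph, take the least $N$ with $t(N-1)\ge n$, so that $tN=O(n)$. Let $U$ be the padded adjacency matrix. Applying the base decomposition one tensor factor at a time computes all $\alpha_r(U)$, $\beta_r(U)$, and $\gamma_r(U)$ in time $O(RN^2\log N)$.

Assign two heads to each $r$, with $\chi$ the all-ones matrix. Through the identity block, their weights supply queries $\alpha_r(U)$, keys $\beta_r(U)^\top$, and $Y=8N\gamma_r(U)$, scaled as in Step 1. All heads write to one block that no head reads. As before, the trace of that block determines (7).

We would thus detect triangles in time $O(t^{\omega+\delta}N^{\omega-\varepsilon})$. Since $t=O(N^{(\lambda+\eta)/2})$, this is $n^{\omega-\Omega(1)}$ for small $\delta$, contradicting the hypothesis for $k=3$. □

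## 6 CONCLUSION

A circuit that evaluates a generic transformer exactly can also evaluate it with independent small biases at every attention score. These variables expose matrix products throughout the network even when the weights are constants. In the stated ranges, this determines the exponent of exact inference for standard and for full-width heads. Depth contributes a full factor of $L$ in both cases, while full-width heads can share work through rectangular multiplication.

## A IMPORTED RESULTS

**Theorem A.1** (after Ax, 1971, Theorem 3). *Let $f_1,\dots,f_n$ be real-analytic functions on a ball in $\mathbb R^k$ that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(x,f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n$ over $\mathbb R(x)$.*

Ax's statement is that $\mathbb R(f,e^f)$ has transcendence degree at least $n+\operatorname{rank}(\partial f_i/\partial x_j)$ over $\mathbb R$. To obtain the form above, append the functions $\gamma_1x_1,\dots,\gamma_kx_k$. The reals $\gamma_j$ can be chosen in turn to preserve independence, since each choice excludes only countably many values. The enlarged family has Jacobian rank $k$, so its field has transcendence degree at least $n+2k$. Removing the $k$ new exponentials loses at most $k$, and passing to the base field $\mathbb R(x)$ loses $k$ more.

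**Theorem A.2** (Wilkie, 1996; van den Dries, 1998, Chapters 3, 6, and 7). *Let $Z\subseteq\mathbb R^a\times\mathbb R^b$ be definable with parameters in $(\mathbb R,+,\times,<,\exp)$. If its projection to $\mathbb R^a$ is not null, then $Z$ contains the graph of a $C^1$ map on a nonempty open subset of $\mathbb R^a$.*

Wilkie's theorem makes the structure o-minimal. By cell decomposition, a non-null definable set has interior. Definable choice gives a section of $Z$, and $C^1$ cell decomposition makes it continuously differentiable on an open cell.

**Theorem A.3** (Baur & Strassen, 1983; Saha et al., 2026, Theorem 4.4). *If an eAC of size $s$ computes a scalar function, then an eAC of size $O(s)$ computes all its first partial derivatives and is evaluable wherever the first circuit is.*

The statement about evaluability is the local form in Lin & Myrisiotis (2026, Appendix A). Their additive term for the number of inputs can be dropped: the gates read at most $2s$ inputs, and the other derivatives are constants.

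**Theorem A.4** (Matrix multiplication).

*(a) A direct sum of $r$ copies of $\langle a,b,c\rangle$ has border rank at least $r\cdot M(a,b,c)$.*

*(b) For every $\varepsilon>0$, a real product of shape $a\times b\times c$ can be computed with $O_\varepsilon(M(a,b,c)^{1+\varepsilon})$ arithmetic operations.*

*(c) The function $k\mapsto\omega(1,1,k)$ is convex, and $\omega(1,1,k)-k\to1$ as $k\to\infty$.*

For (a), border rank is at least asymptotic rank (Bini, 1980). Asymptotic rank is the maximum of a family of functionals that are additive under direct sums (Strassen, 1988), so taking $r$ copies multiplies it by $r$. Part (b) is the usual recursive use of a rank decomposition. It is uniform in the shape because the logarithms of $a,b,c$ to the base $abc$ can be rounded up to a finite grid depending on $\varepsilon$. Part (c) is due to Lotti & Romani (1983).
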